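\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dc}{d_{\textup{c}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{What Each Decoder Level Is Worth:\\ Optimal Unequal Data Protection Over BSC at High Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unequal data protection (UDP) improves a regular low-density parity-check (LDPC) code by giving its bits different crossover probabilities. We ask how much a finite message alphabet still costs once these probabilities are chosen optimally. We let the variable degree $d$ grow, leave the check degree and the number of protection classes free, and measure the gap to capacity as a fraction of the redundancy. For every fixed $Q\ge2$, the smallest gap attainable under density evolution by a symmetric, memoryless $Q$-level decoder is $(\sigma_Q/4+o(1))(\log_2 d)/d$. The constant $\sigma_Q$ is the value of an explicit scalar quantization problem, with $\sigma_2=1$, $\sigma_3=1-\frac12\ln3$, and $\sigma_Q=\Theta(Q^{-2})$. Under belief propagation, the smallest gap is $O(1/d)$. Thus, in this regime, an erasure symbol removes about $55\%$ of the hard-decision gap, and no finite alphabet matches belief propagation. The rates of these designs necessarily tend to one.
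\end{abstract}

\section{Introduction}\label{sec_intro}

Low-density parity-check (LDPC) codes \cite{gallager} are usually designed for a given channel. Unequal data protection (UDP) keeps the code regular and shapes the reliabilities of its bits instead. Dabak, Tiryaki, Calderbank, and Hareedy \cite{udp} studied two reliability classes on the binary symmetric channel (BSC), with each check node (CN) adjacent to a fixed number of variable nodes (VNs) of each class. They compared a $2$-level decoder, a $3$-level decoder, and belief propagation (BP) using density evolution (DE) \cite{de}. They reported that the benefit of UDP rises sharply from two levels to three, and is about the same for three levels as for BP.

This observation raises a question. If the reliabilities are tuned to the decoder as well as they can be, how much does the size of the message alphabet still matter? Shaping the reliabilities changes the capacity, so we compare the design rate $R$ with the average capacity $C$ of the bit channels. Following \cite{jian}, we use the relative gap $(C-R)/(1-R)$, which is the fraction of the redundancy that is wasted.

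Earlier work treats the channel as given. Code design and converse bounds for parallel channels appear in \cite{pishro,sason}. Finite alphabet decoders have been designed for particular degrees \cite{faid,minlut}. Capacity can be approached under BP through spatial coupling \cite{kru}, and the degrees needed by uncoupled irregular ensembles are studied in \cite{scaling}. The result closest to ours is that of Jian, Pfister, and Narayanan \cite{jian}, who drive the relative gap to zero at high rates with hard-decision messages, using spatial coupling and BCH component codes. We know of no earlier result that determines the optimal gap as a function of the alphabet size.

We prove three results, all for VN degree $d\to\infty$ with the CN degree and the crossover probabilities free. First, we construct a UDP design with relative gap $O(1/d)$ under BP. Second, for every fixed $Q\ge2$, we construct a design and a $Q$-level decoder with relative gap at most $(\sigma_Q\log_2d+O(1))/(4d)$, for an explicit $\sigma_Q$. In particular, uncoupled regular codes have vanishing relative gap under Gallager B decoding with class-dependent thresholds. Third, we show that no design and no symmetric, memoryless $Q$-level decoder improves the constant $\sigma_Q/4$. The proofs explain this constant: a nearly optimal design needs at least about $\frac14\ln d$ channel errors per CN, and quantization wastes $\sigma_Q$ nats on each error.

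Several ingredients are borrowed. Grading the reliabilities so that classes are decoded in succession is analogous to power allocation for sparse superposition codes \cite{joseph}. We also use Gallager's syndrome entropy bound \cite{gallager}, the area theorem \cite{area} for a repetition code, and channel comparison in the manner of Roozbehani and Polyanskiy \cite{rp}. We prove the forms that we need.

Section~\ref{sec_prelim} gives the setup and the main theorem. Section~\ref{sec_design} constructs the designs, Section~\ref{sec_limit} proves the matching lower bound, and Section~\ref{sec_conc} concludes.

\section{Preliminaries}\label{sec_prelim}

Entropies are in nats, $h$ is the binary entropy function, and $n=d-1$. We write $f\asymp g$ when $f/g$ lies between two positive constants.

\subsection{UDP Setup}

A \emph{profile} is a list $p_1,\dots,p_{\dc}\in[0,\frac12]$. The regular $(d,\dc)$ graph has $N$ VNs in each of $\dc$ classes, and $dN$ CNs. Each CN has one socket per class, and the sockets of each class are matched uniformly at random. Bits of class $j$ pass through BSC$(p_j)$. A profile with two distinct values gives the DE of \cite{udp}, and $p_j=0$ is doping. The \emph{deficit} of a profile is
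\begin{equation}
\Delta=d\ln2-\sum_jh(p_j),\qquad\text{so that}\qquad \frac{C-R}{1-R}=\frac{\Delta}{d\ln2}.
\end{equation}

\subsection{BSC - $Q$-Level-Alphabet and BP Decoders}

A \emph{$Q$-level decoder} is a message passing decoder in the sense of \cite{de} with at most $Q$ message symbols. It is memoryless and extrinsic: an outgoing message is computed from the latest messages on the other edges and, at a VN, from the channel output. The rules obey the usual symmetry conditions under a change of sign. They may depend on the class and the iteration, and they may use private randomness. This includes Gallager A and the $3$-level decoder of \cite{udp}.

A decoder \emph{succeeds} if, under DE, the bit error probability of every class tends to zero with the number of iterations. Let $\Delta_Q(d)$ be the infimum of $\Delta$ over all $\dc$ and all profiles on which some $Q$-level decoder succeeds. Define $\Delta_{\textup{BP}}(d)$ in the same way. For a nonempty closed set $\cA=-\cA\subseteq[-1,1]$, put
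\begin{equation}\label{eq_sigma}
\sigma(\cA)=\int_{-1}^1\frac{\dist(t,\cA)^2}{(1-t^2)^2}\,dt,\qquad \sigma_Q=\min_{|\cA|\le Q}\sigma(\cA).
\end{equation}
The minimum exists by compactness and Fatou's lemma. A minimizer contains $\pm1$, since otherwise the integral diverges.

\begin{theorem}\label{thm}
Fix $Q\ge2$. As $d\to\infty$,
\[
\Big(\frac{\sigma_Q}{4}-o(1)\Big)\ln d\ \le\ \Delta_Q(d)\ \le\ \frac{\sigma_Q}{4}\ln d+O(1),
\qquad\text{while}\qquad 0\le\Delta_{\textup{BP}}(d)\le O(1).
\]
The lower bound on $\Delta_Q$ holds even if CN-to-VN messages are unrestricted. For $Q=2,3$, the upper bound is attained by deterministic decoders whose CNs multiply their inputs.
\end{theorem}

The minimizers for $Q=2$ and $Q=3$ are $\{\pm1\}$ and $\{0,\pm1\}$, which give
\[
\sigma_2=2\int_0^1\frac{dt}{(1+t)^2}=1,\qquad
\sigma_3=2\int_0^{1/2}\frac{t^2\,dt}{(1-t^2)^2}+2\int_{1/2}^1\frac{dt}{(1+t)^2}=1-\frac{\ln3}{2}.
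\]
Dropping the denominator in \eqref{eq_sigma} gives $\sigma_Q\ge2/(3Q^2)$. The points $\pm(1-(i/k)^3)$, $0\le i\le k$, have $\dist(t,\cA)=O((1-|t|)^{2/3}/k)$. Hence $\sigma_Q=\Theta(Q^{-2})$. Table~\ref{table} lists the three alphabets considered in \cite{udp}, with VN rules stated in terms of the log-likelihood ratio (LLR).

\begin{table}[h]
\caption{Smallest Relative Gap Under UDP as $d\to\infty$}
\label{table}
\centering
\begin{tabular}{|c|c|c|}
\hline
Decoder & VN rule & Relative gap\\
\hline
$2$-level & sign of the LLR (Gallager B) & $(0.25+o(1))(\log_2d)/d$\\
\hline
$3$-level & erase if $|\textup{LLR}|<\ln3$, otherwise send the sign & $(0.1126\ldots+o(1))(\log_2d)/d$\\
\hline
BP & send the LLR & $O(1/d)$\\
\hline
\end{tabular}
\end{table}

\subsection{DE in Terms of Posterior Means}

Send a uniformly random codeword on the computation tree. Each message is then a symmetric observation of a uniform bit $X\in\{\pm1\}$. An observation with posterior mean $T$ is equivalent to a BSC with a known random \emph{bias} $|T|$, where bias $\theta$ means crossover probability $(1-\theta)/2$. We use
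\[
I=\E T^2,\qquad \chi=\E\frac{T^2}{1-T^2},
\]
and call $1-I=\E(X-T)^2$ the \emph{mean square error} (MSE). Posterior means multiply at a CN.

To a bias $\theta\in(0,1)$ we attach the parameters
\begin{equation}
\ell=2\artanh\theta,\qquad \lambda=-\tfrac12\ln\theta,\qquad s=\theta\ell,\qquad m=ns,\qquad \chi_\theta=\frac{\theta^2}{1-\theta^2}.
\end{equation}
Any one of them determines the others, and $\lambda(s)$ is decreasing. Since $s=\frac{d}{d\lambda}h\big(\frac{1-e^{-2\lambda}}2\big)$,
\begin{equation}\label{eq_legendre}
\int_0^\infty\lambda(s)\,ds=\ln2,\qquad
\max_{u\ge0}\Big[h\Big(\frac{1-e^{-2u}}2\Big)-s_*u\Big]=\int_{s_*}^\infty\lambda(s)\,ds\quad(s_*>0).
\end{equation}

The next lemma compares general messages with BSC outputs. Its first part is a form of the extremality of the BSC shown in \cite{rp}.

\begin{lemma}\label{lem_compare}
Estimate $X$ from side information and $n$ symmetric observations, all conditionally independent given $X$. If each observation has $I\ge\theta^2$, then the MSE is at most its value for $n$ BSCs of bias $\theta$. If each has $\chi\le\chi_\theta$, then the MSE is at least that value.
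\end{lemma}
\begin{proof}
Suppose the posterior mean is $t$, and put $w=1-t^2$. After one more observation of bias $b$, the expected posterior variance is
\begin{equation}\label{eq_step}
\frac{w(1-b^2)}{1-t^2b^2}=\frac{w}{1+w\chi_b}.
\end{equation}
This is nonincreasing and concave in $b^2$, and nonincreasing and convex in $\chi_b$. Replace the observations one at a time and apply Jensen's inequality.
\end{proof}

Consider a VN with crossover probability $p>0$, and let $L=\ln\frac{1-p}p$. Let $Z$ be the total LLR of its incoming messages in favor of the true bit, and let $T$ be its posterior mean. When the channel output is wrong, the posterior probability that it is wrong equals $1/(1+e^{L-Z})$. Bayes' rule therefore gives, for even $f\ge0$,
\begin{equation}\label{eq_bayes}
\E f(T)\ge p\,\E\Big[f\Big(\tanh\frac{Z-L}2\Big)(1+e^{L-Z})\Big],
\end{equation}
with equality if $f(1)=0$. Let $\xi$ be an independent logistic variable, so that $\Prb(\xi>u)=1/(1+e^u)$. Two cases of \eqref{eq_bayes} are
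\begin{align}
\E(1-T^2)&=4p\,\Prb(Z-\xi<L),\label{eq_mse}\\
\E\dist(T,\cA)^2&\ge4p\,\E\beta_\cA(Z-L),\qquad \beta_\cA(u)=\tfrac14(1+e^{-u})\dist(\tanh\tfrac u2,\cA)^2.\label{eq_beta}
\end{align}
Substituting $t=\tanh\frac u2$ and using $\cA=-\cA$ shows that $\int\beta_\cA=\sigma(\cA)$. If $\pm1\in\cA$, then \eqref{eq_beta} is an equality, $\beta_\cA(u)\le e^{-|u|}$, and $\beta_\cA$ has bounded variation.

Finally, let $W_j$ be the posterior variance $1-T^2$ of a VN of class $j$ that sees its channel output and $n$ BSCs of bias $\theta$. Put $y_j=\E W_j$. The Bhattacharyya parameter $\E\sqrt{1-T^2}$ is multiplicative at a VN, so
\begin{equation}\label{eq_bhat}
y_j\le(1-\theta^2)^{n/2}.
\end{equation}
For these inputs, $Z$ has mean $m$ and variance $n\ell^2(1-\theta^2)$. This variance is at most $2m$ and is also $O(n)$.

\section{BSC - UDP Designs for $Q$-Level and BP Decoders}\label{sec_design}

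We prove the upper bounds in Theorem~\ref{thm}. Let $\cA$ attain $\sigma_Q$, or let $\cA=[-1,1]$ for BP. Write $\sigma=\sigma(\cA)$, which is zero for BP.

\subsection*{DE Equations for UDP}

In the $Q$-level decoder, each VN first sends its channel output. Afterwards, it computes its extrinsic posterior mean from the DE distributions and sends a nearest point of $\cA$, breaking ties symmetrically. A CN with inputs $a_i$ sends
\[
O=\Big(\prod_i\sgn a_i\Big)\min_i|a_i|\in\cA .
\]
In BP, the VNs send their posterior means and the CNs send products.

It is convenient for all classes to receive messages with the same law. When sending to class $j$, a CN therefore includes an independent dummy input, distributed as a class-$j$ message given $X_j=+1$. The dummy is removed for $Q\le3$ and for BP at the end of this section.

Let $a_j$ be the class-$j$ message and $T_j$ the posterior mean that it quantizes. Put
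\[
c_j=\E(X_j-a_j)^2=\E(1-T_j^2)+\E\dist(T_j,\cA)^2,\qquad \upsilon=\sum_j\Prb(|a_j|<1).
\]
For $Q\le3$ and for BP, the CN output is the product of its inputs, and we set $\upsilon=0$ instead. If $\upsilon$ and all $c_j$ are at most $\frac12$, then the next CN message has parameter $I'$ satisfying
\begin{equation}\label{eq_de}
-\ln I'\le\sum_jc_j+\sum_jc_j^2+\upsilon^2.
\end{equation}
To see this, let $\Pi=\prod_ja_j$ and $X=\prod_jX_j$. Since $a_j\E[X_j\mid a_j]\ge0$ and $|O|\ge|\Pi|$, we have $\E XO\ge\E X\Pi\ge0$. Also, $O=\Pi$ unless two inputs have modulus below one, so $\E O^2\le(1+\upsilon^2)\E\Pi^2$. By Cauchy--Schwarz,
\[
I'\ge\frac{(\E XO)^2}{\E O^2}\ge\frac1{1+\upsilon^2}\prod_j\frac{(\E X_ja_j)^2}{\E a_j^2}\ge\frac1{1+\upsilon^2}\prod_j(1-c_j),
\]
which gives \eqref{eq_de}.

\subsection*{The Profile}

Let $\Lambda(t)=\lambda(t/n)$ and $\rho=-\Lambda'$, so that $\Lambda(m)=\lambda$. Near $\theta=0$, the parameter $s=2\theta^2+\frac23\theta^4+\cdots$ is analytic in $\theta^2$. Near $\theta=1$, we use $s=e^{-2\lambda}\ln\coth\lambda$. Inverting these relations gives
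\begin{align}
\rho(t)&=\frac1{4t}+O\Big(\frac1n\Big),\quad \rho(t)\asymp\frac1t,\quad \Lambda''(t)=\frac1{4t^2}+O\Big(\frac1{n^2}\Big),\quad \Lambda(t)\asymp1+\ln\frac{2n}t &&(t\le2n),\label{eq_low}\\
\Lambda(t)&\asymp e^{-t/n},\quad \rho(t)\asymp\frac{\Lambda(t)}n,\quad \Lambda''(t)=O\Big(\frac{\Lambda(t)}{n^2}\Big)&&(t\ge n/2).\label{eq_high}
\end{align}
We choose large constants $A$ and $t_0$, and then take $d$ large. For $t\ge10$, set
\begin{equation}
\gamma(t)=\frac{1+\sigma}t+t^{-5/4}+\frac An\le\frac12,\qquad F(t)=\int_t^\infty(1-\gamma)\rho .
\end{equation}
Set $F(t)=F(10)$ for $t<10$. Starting from $L_1=t_0$, define
\begin{equation}
p_j=\frac1{1+e^{L_j}},\qquad F(L_{j+1})=F(L_j)-p_j,
\end{equation}
and keep the classes with $L_j\le2n\ln n$. By \eqref{eq_low} and \eqref{eq_high}, the recursion is well defined, and
\begin{equation}\label{eq_profile}
L_{j+1}-L_j\le e^{-L_j/2},\qquad \sum_{j:L_j>t}p_j\le F(t),\qquad \dc=O(n^{2n}\ln n).
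\end{equation}

\subsection*{Convergence}

\begin{lemma}\label{lem_progress}
Suppose the CN messages have $I=\theta^2=e^{-4\lambda}$, with $m\ge t_0/2$ and $1-\theta^2\ge n^{-5}$. Then $-\frac14\ln I'\le(1-\frac1n)\lambda$.
\end{lemma}
\begin{proof}
Implied constants in this proof depend on $\cA$, but not on $A$ or $t_0$. Let $J=1$ if $m\le n$ and $J=0$ otherwise, and put
\[
\mathcal E=Jm^{-4/3}+\lambda/n .
\]
The hypotheses give $\ell\le6\ln n$ and $\lambda\ge n^{-5}/4$, so $m^{-9}=O(\mathcal E)$. Let $Y=Z-\xi$, where $Z$ is the LLR of $n$ BSCs of bias $\theta$. We have $n\ell^2=O(m)$ when $m\le n$. In both ranges of $m$, Hoeffding's inequality gives
\begin{equation}\label{eq_conc}
\Prb(|Y-m|>m^{2/3})=O(m^{-20}).
\end{equation}

\emph{Error before quantization.} By Lemma~\ref{lem_compare}, \eqref{eq_mse}, and \eqref{eq_profile}, we have $\frac14\sum_j\E(1-T_j^2)\le\E F(Y)$. Note that $F''=\gamma'\rho+(1-\gamma)\Lambda''\le|\Lambda''|$ on $(10,\infty)$, and that $F(Y)-F(m)\le O(\ln m)$ always. Taylor's theorem and \eqref{eq_conc} give
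\[
\E F(Y)\le F(m)+\frac{\operatorname{Var}Y}2\sup_{|t-m|\le m^{2/3}}|\Lambda''(t)|+O(m^{-9})\le F(m)+\frac J{4m}+O(\mathcal E).
\]
Here $F(m)=\lambda-\int_m^\infty\gamma\rho$. For $m\le n$, \eqref{eq_low} gives
\[
\int_m^\infty\frac{\rho(t)}t\,dt\ge\frac1{4m}-O\Big(\frac\lambda n\Big),\qquad \int_m^{2m}t^{-5/4}\rho(t)\,dt\ge cm^{-5/4}
\]
for an absolute constant $c>0$. Therefore
\begin{equation}\label{eq_part1}
\frac14\sum_j\E(1-T_j^2)\le\lambda-\frac{A\lambda}n-J\Big(\frac\sigma{4m}+cm^{-5/4}\Big)+O(\mathcal E).
\end{equation}

\emph{Quantization error.} Let $\widetilde Z$ be the LLR of the $n$ actual incoming messages. Its law is the same for every class. Apply Lemma~\ref{lem_compare} and \eqref{eq_mse} with $L=z_0:=m-m^{2/3}$. This gives
\[
\Prb(\widetilde Z<z_0)\le2\Prb(\widetilde Z-\xi<z_0)\le2\Prb(Y<z_0)=O(m^{-20}).
\]
The sum $\sum_jp_j\beta_\cA(z-L_j)$ is $O(1)$ for every $z$. When $z\ge z_0$, the classes with $L_j<m-2m^{2/3}$ contribute $O(e^{-m^{2/3}}\ln m)$ to it. The remaining classes form a Riemann sum of mesh at most $e^{-m/4}$, and they contribute at most
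\[
\big(\sigma+O(e^{-m/4})\big)\sup_{t\ge m-2m^{2/3}}\rho(t)\le\frac{J\sigma}{4m}+O(\mathcal E).
\]
By \eqref{eq_beta},
\begin{equation}\label{eq_part2}
\frac14\sum_j\E\dist(T_j,\cA)^2\le\frac{J\sigma}{4m}+O(\mathcal E).
\end{equation}

\emph{Remaining terms.} For finite $\cA$, the event $|a_j|<1$ confines the posterior LLR to a bounded interval. The preceding argument, applied to \eqref{eq_bayes} with an indicator function, gives $\upsilon=O(J/m+\mathcal E)$. Thus $\upsilon\le\frac12$ and $\upsilon^2=O(\mathcal E)$.

Since $\pm1\in\cA$, we have $c_j\le4p_j$ and $c_j\le2\E(1-|T_j|)\le2y_j$. Together with \eqref{eq_bhat} and $\sum_jp_j^{3/2}=O(1)$, this gives $\sum_jc_j^2=O((1-\theta^2)^{n/4})=O(\mathcal E)$.

Substitute these bounds, \eqref{eq_part1}, and \eqref{eq_part2} into \eqref{eq_de}. The terms in $\sigma$ cancel, leaving
\[
-\tfrac14\ln I'\le\lambda-A\lambda/n-cJm^{-5/4}+O(Jm^{-4/3}+\lambda/n).
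\]
Taking $A$ and $t_0$ large proves the lemma.
\end{proof}

The first CN messages have $I=\prod_j(1-2p_j)^2$. Hence $\lambda\le\Lambda(t_0)+O(e^{-t_0})\le\Lambda(t_0/2)$, that is, $m\ge t_0/2$. Lemma~\ref{lem_progress} then applies repeatedly until $1-I<n^{-5}$. From that point on, $c_j\le2(1-I)^{n/2}$ and $\upsilon=O(\sum_jc_j)$. By \eqref{eq_de} and \eqref{eq_profile},
\[
1-I'=O\big(\dc(1-I)^{n/2}\big)\le\tfrac12(1-I).
\]
Thus $I\to1$, and the decoder succeeds.

For $Q\le3$ and for BP, the dummy input can be dropped. Track the product of independent messages from all $\dc$ classes, which is a degraded version of the message received by any one class. The cost $c_j=\E\min_{a\in\cA}(1-2aT_j+a^2)$ is the mean of a concave function of $T_j$, so better inputs cannot increase it. Since $\upsilon=0$, all the bounds used in \eqref{eq_de} remain valid.

\subsection*{UDP Gap to Capacity}

We have $h(p_j)\ge p_j(L_j+1)$. With constants now allowed to depend on $A$ and $t_0$, \eqref{eq_profile} gives
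\[
\sum_jh(p_j)\ge\int_{t_0}^{2n\ln n}(t+1)(1-\gamma(t))\rho(t)\,dt-O(1).
\]
Here $(t+1)(1-\gamma(t))=t-\sigma-O(t^{-1/4}+t/n)$. Over this range, \eqref{eq_legendre}, \eqref{eq_low}, and \eqref{eq_high} give
\[
\int t\rho=n\ln2-O(1),\qquad \int\rho=\tfrac14\ln n+O(1),\qquad \int t^{-1/4}\rho=O(1).
\]
Hence $\Delta\le\frac\sigma4\ln d+O(1)$, which proves both upper bounds in Theorem~\ref{thm}.

\section{BSC - The Limit of $Q$-Level-Alphabet Decoders}\label{sec_limit}

We now consider an arbitrary successful design. Its DE need not be monotone, so we construct sets of message distributions that DE cannot leave unless the profile satisfies a certain inequality. We then integrate that inequality. Only the VN-to-CN messages are assumed to take at most $Q$ values.

Throughout, $d$ is large. Doped classes contribute nothing to the sums below and are omitted from them. Put
\[
L_j=\ln\frac{1-p_j}{p_j},\qquad P=\sum_jp_j,\qquad M(t)=\sum_{j:L_j>t}p_j .
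\]
We have $h(p_j)=p_j\kappa(L_j)$, where
\begin{equation}\label{eq_kappa}
\kappa(u)=\ln(1+e^u)+e^u\ln(1+e^{-u}),\qquad 0\le\kappa(u)-(u+1)^+=O(e^{-|u|/2}).
\end{equation}

\subsection*{Coarse Bounds}

\begin{lemma}\label{lem_coarse}
Suppose BP or a $Q$-level decoder succeeds.
\begin{enumerate}
\item[(a)] Every set $U$ of classes satisfies $\sum_{j\in U}h(p_j)\le d\,h(\frac{1-\theta_U}2)$, where $\theta_U=\prod_{j\in U}(1-2p_j)$.
\item[(b)] $P\le3\ln d$.
\item[(c)] If $\Delta\le\ln d$, then $M(t)\ge\frac14\ln\frac d{t\ln d}-O(1)$ for all $t\ge\ln d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is Gallager's argument. The graph is locally a tree, so success and Fano's inequality imply that the noise has entropy $o(N)$ given the graph and the syndrome. Reveal the noise outside $U$. Each of the $dN$ syndrome bits then has entropy $h(\frac{1-\theta_U}2)$, while the unrevealed noise has entropy $N\sum_{j\in U}h(p_j)$.

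(b) Suppose all CN messages have $I\le(2n)^{-2}$, as is the case before the first iteration. Then $\E|T|\le1/(2n)$, so each message is a degraded version of an erasure channel that reveals the bit with probability $1/(2n)$. A class-$j$ VN message therefore has MSE at least $\frac12\cdot4p_j(1-p_j)\ge p_j$. The next CN messages have $I\le e^{1/2-P}$. If $P>3\ln d$, the assumption persists forever and decoding fails.

(c) Take $U=\{j:L_j>t\}$. The other classes have total entropy $O(tP)$. Since $h(\frac{1-\theta}2)\le\ln2-\theta^2/2$, parts (a) and (b) give $\theta_U^2=O(t\ln d/d)$. Finally, $-\ln\theta_U^2=4M(t)+O(Pe^{-t})$.
\end{proof}

Part (a) gives $\Delta_{\textup{BP}}\ge0$. Part (b) gives $\sum_jh(p_j)\le\dc h(P/\dc)=O(\ln d\,\ln\dc)$. A vanishing relative gap as $d\to\infty$ therefore requires $\ln\dc=\Omega(d/\ln d)$, which forces $R\to1$.

Since $\sigma_Q\le1$, we may assume $\Delta\le\ln d$ from now on. Set
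\[
G=e^{\sqrt{\ln d}},\qquad \tau=G^{-1/8},\qquad r_0=\lceil\ln d\rceil,\qquad \eta=\tau^{2r_0}.
\]
Thus $\tau$ decays faster than every power of $\ln d$, and $\eta$ decays faster than every power of $d$. We consider only biases $\theta\le1/G$. Call a symmetric observation \emph{$\theta$-bounded} if $|T|\le\tau$ always and $\chi\le\chi_\theta$.

\subsection*{The Loss in One Quantization}

Fix $K>0$ and $\varepsilon\in(0,\sigma_Q)$. Let $g$ and $\Phi$ be the standard normal density and distribution function. With $z_j=(L_j-m)/\sqrt{2m}$, define
\begin{equation}\label{eq_b}
b_j=\frac{4p_j(\sigma_Q-\varepsilon)\,g(z_j)}{\sqrt{2m}}\quad\text{if }m\ge G\text{ and }|z_j|\le K,\qquad b_j=0\quad\text{otherwise}.
\end{equation}

\begin{lemma}\label{lem_local}
For $d\ge d_0(Q,K,\varepsilon)$, the following holds. If a class-$j$ VN receives $n$ i.i.d.\ $\theta$-bounded observations, then every symmetric $Q$-valued message that it can send has MSE at least $y_j+b_j$.
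\end{lemma}
\begin{proof}
Drop the index $j$. Let $T$ be the posterior mean at the VN, and let $\widetilde y=\E(1-T^2)$. Let $\cA$ be the set of posterior means of the message symbols. This set is symmetric and has at most $Q$ points. By orthogonality, the MSE of the message is at least
\[
\widetilde y+\E\dist(T,\cA)^2,
\]
and $\widetilde y\ge y$ by Lemma~\ref{lem_compare}.

Suppose the claim fails along a sequence with $d\to\infty$. Then $b>0$, so $m\to\infty$ and $|z|\le K$. The incoming LLR $Z$ is a sum of i.i.d.\ terms of modulus at most $3\tau$. An observation of bias $t$ contributes $2t\artanh t\le2\chi_t$ to the mean and $(2\artanh t)^2$ to the second moment of its term. Therefore
\[
\widetilde m:=\E Z\le2n\chi_\theta=(1+o(1))m,\qquad \operatorname{Var}Z=(2+o(1))\widetilde m.
\]
Pass to a subsequence on which $z\to z_\infty$, $(L-\widetilde m)/\sqrt{2m}\to\widetilde z\in[-\infty,\infty]$, and $\cA\to\cA_\infty$ in Hausdorff distance. By \eqref{eq_mse},
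\[
y/(4p)\to\Phi(z_\infty),\qquad \widetilde y/(4p)\to\Phi(\widetilde z).
\]
Here we used the central limit theorem, or Chebyshev's inequality when $\widetilde z$ is infinite. Thus $\widetilde z\ge z_\infty$. If the inequality is strict, then $\widetilde y-y$ is of order $p$, which exceeds $b=O(p/\sqrt m)$. So $\widetilde z=z_\infty$ and $\operatorname{Var}Z\sim2m$.

In this case, we have the local limit
\begin{equation}\label{eq_llt}
\sqrt{2m}\,\E\psi(Z-L)\to g(z_\infty)\int\psi
\end{equation}
for every continuous $\psi$ of compact support. The argument is the standard one \cite[Ch.~10]{breiman}. Because the summands tend uniformly to zero, we eventually have $|\E e^{\mathrm i\nu Z}|\le e^{-\nu^2\operatorname{Var}Z/3}$ on any fixed bounded range of $\nu$. Fourier inversion and dominated convergence give \eqref{eq_llt} for integrable $\psi$ with compactly supported Fourier transform. Apply this to $\psi_0(u)e^{\mathrm i\nu u}$, where $\psi_0$ is a strictly positive function of that kind. L\'evy's continuity theorem then gives \eqref{eq_llt} as stated.

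The functions $\beta_\cA$ converge to $\beta_{\cA_\infty}$ locally uniformly. Using \eqref{eq_beta} and \eqref{eq_llt} with increasing cutoffs,
\[
\liminf\frac{\sqrt{2m}}{4p}\,\E\dist(T,\cA)^2\ge g(z_\infty)\,\sigma(\cA_\infty)\ge g(z_\infty)\,\sigma_Q.
\]
Hence $\E\dist(T,\cA)^2\ge b$ eventually, a contradiction.
\end{proof}

\subsection*{A Necessary Condition for DE Convergence}

Define the following functions of $\theta$:
\[
S=\sum_jy_j,\qquad B=\sum_jb_j,\qquad V=\sum_j\E W_j^2,\qquad \omega=\max_j(y_j+b_j).
\]
Each of $S$, $B$, and $V$ is at most $4P=O(\ln d)$. By \eqref{eq_bhat} and \eqref{eq_b}, we have $\omega=O(e^{-m/5})$.

\begin{lemma}\label{lem_barrier}
If a $Q$-level decoder succeeds and $\Delta\le\ln d$, then for every $\theta\in(0,1/G]$,
\begin{equation}\label{eq_barrier}
S+(1-\tau)B\le4\lambda+\omega+\tau V+2d^{-3}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose \eqref{eq_barrier} fails at some $\theta$, and put $\delta=\tau(B+V)+d^{-3}=o(1)$. Then
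\begin{equation}\label{eq_fail}
(1-n\eta)(S+B-\omega)\ge4\lambda+\delta.
\end{equation}
Call a message \emph{weak} if it is a degraded version of an observation that reveals the bit with probability $\eta$ and is $\theta$-bounded otherwise. The empty messages before the first iteration are weak. We show that weak CN messages produce weak CN messages. This contradicts success, since a bit with $p_j>0$ and $d$ weak inputs has error probability bounded away from zero.

\emph{VN side.} Let $\widehat T_j$ be the posterior mean of a class-$j$ message. With probability at least $1-n\eta$, none of the inputs of the VN reveals the bit. Disclosing whether this happened can only increase the even moments of $\widehat T_j$. Hence, for $r\ge1$,
\begin{align}
1-\E\widehat T_j^2&\ge(1-n\eta)(y_j+b_j),\label{eq_m1}\\
1-\E\widehat T_j^{2r}&\ge(1-n\eta)\,r\,\E\frac{W_j}{1+(r-1)W_j}\ge(1-n\eta)\,r\,(y_j-r\E W_j^2).\label{eq_mr}
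\end{align}
Inequality \eqref{eq_m1} is Lemma~\ref{lem_local}. For \eqref{eq_mr}, remove the quantizer and use $1-(1-w)^r\ge rw/(1+(r-1)w)$. By \eqref{eq_step}, the mean of $w/(1+(r-1)w)$ is the MSE after one extra BSC observation with $\chi=r-1$. Lemma~\ref{lem_compare} therefore applies to it, with the extra observation as side information.

\emph{Large CN outputs are rare.} The best possible CN message to class $i$ has posterior mean $T'=\prod_{j\ne i}\widehat T_j$. We have $n\ell\le3d/G$. Every class with $L_j>4d/G$ thus has $W_j\le4e^{-d/G}$ surely, and $y_j=(4-o(1))p_j$ by \eqref{eq_mse}. Lemma~\ref{lem_coarse}(c) gives $M(4d/G)\ge(\frac14-o(1))\ln G$. Using only these classes in \eqref{eq_mr}, we get $\E T'^{2r_0}\le G^{-r_0/2}=\eta^2$. Markov's inequality gives
\[
\Prb(|T'|>\tau)\le\eta.
\]

\emph{The remaining CN outputs are $\theta$-bounded.} Let $\mu_r=\E[T'^{2r}\mid|T'|\le\tau]$, which is at most $\E T'^{2r}$. Put $x=r_0^2(B+V)$. By \eqref{eq_fail}--\eqref{eq_mr},
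\[
\mu_1\le\theta^2e^{-\delta},\qquad \mu_r\le\theta^{2r}e^x\quad(r\le r_0),\qquad \mu_r\le\theta^2\tau^{2r-2}\quad(r\ge1).
\]
Use the second bound if $x\le1$ and the third if $x>1$. Since $\theta\le\tau$, both cases give $\mu_r\le\theta^{2r}+2x\theta^2\tau^{2r-2}$ for $2\le r\le r_0$. The conditioned observation therefore has
\[
\chi=\sum_{r\ge1}\mu_r\le\chi_\theta-\theta^2\big(1-e^{-\delta}-O(\tau^2x+\eta)\big)\le\chi_\theta,
\]
because $\tau^2x+\eta=o(\delta)$. Thus the new CN messages are weak.
\end{proof}

\subsection*{Exact Constant in the Gap}

Let $f_j$ be the conditional entropy of a class-$j$ bit given its channel output and $d$ BSCs of bias $\theta$. At $\theta=0$, it equals $h(p_j)$. Differentiate one observation at a time, and let $T$ be the posterior mean given the channel output and the other $n$ observations. This gives the area identity
\[
-\frac{\partial f_j}{\partial\theta}=d\,\E\big[\artanh\theta-T\artanh(\theta T)\big]
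=d\sum_{r\ge1}\frac{\theta^{2r-1}}{2r-1}\,\E(1-T^{2r}).
\]
Since $1-T^{2r}\le r(1-T^2)$, the right side is at most $\frac d4y_j\frac{\partial s}{\partial\theta}$. For $s_*\le G^{-2}$, it follows that
\begin{equation}\label{eq_area}
\sum_jh(p_j)\le\sum_jf_j(s_*)+\frac d4\int_0^{s_*}S\,ds.
\end{equation}
Lemma~\ref{lem_barrier} applies throughout this range.

The error terms in \eqref{eq_barrier} have small integrals. First, $d\int_0^{s_*}\omega\,ds=O(1)$. Second, by \eqref{eq_step}, the MSE with $d$ observations has derivative $-d\,\E[W_j^2/(1+\chi_\theta W_j)^2]$ with respect to $\chi_\theta$, and it is at most $4p_j$ at $\theta=0$. Since $\partial\chi_\theta/\partial s\asymp1$ here, we get $d\int_0^{s_*}V\,ds=O(P)$. Therefore
\begin{equation}\label{eq_bottom}
\frac d4\int_0^{s_*}S\,ds\le d\int_0^{s_*}\lambda\,ds-(1-\tau)\frac d4\int_0^{s_*}B\,ds+O(1).
\end{equation}
The other term in \eqref{eq_area} is controlled by the next lemma.

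\begin{lemma}\label{lem_top}
Some $s_*\in[G^{-3},G^{-2}]$ satisfies $\sum_jf_j(s_*)\le d\int_{s_*}^\infty\lambda\,ds+O(\sqrt{\ln d})$.
\end{lemma}
\begin{proof}
By \eqref{eq_bayes}, $f_j=p_j\E\kappa(L_j-Z)$, where $Z$ is now the LLR of $d$ BSCs. Its mean is $\mu=d\cdot s$, and $\E(Z-\mu)^4=O(\mu^2)$ in the stated range. Put $D=L_j+1-\mu$. We have
\[
\E(L_j+1-Z)^+\le D^++\E(|Z-\mu|-|D|)^+.
\]
Together with \eqref{eq_kappa} and the fourth moment bound, this gives
\[
f_j\le p_j(L_j+1-\mu)^++O\big(p_je_j(\mu)\big),\qquad e_j(\mu)=\min\{\sqrt\mu,\ \mu^2/|D|^3\}.
\]
The integral $\int_1^\infty e_j(\mu)\,d\mu/\mu$ is $O(1)$, uniformly in $j$. Indeed, the values of $\mu$ within a factor of two of $L_j+1$ contribute $O(1)$, and $e_j=O(1/\mu)$ elsewhere. The permitted values of $\ln\mu$ fill an interval of length $\ln G$. For one of them,
\[
\sum_jp_je_j(\mu)=O(P/\ln G)=O(\sqrt{\ln d}).
\]
Fix this value, and let $U=\{j:L_j+1>\mu\}$. Then $u=-\frac12\ln\theta_U$ equals $\sum_{j\in U}p_j+O(Pe^{-\mu})$. By Lemma~\ref{lem_coarse}(a),
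\[
\sum_jp_j(L_j+1-\mu)^+\le\sum_{j\in U}h(p_j)-\mu\sum_{j\in U}p_j\le d\Big[h\Big(\frac{1-e^{-2u}}2\Big)-s_*u\Big]+o(1).
\]
Now apply \eqref{eq_legendre}.
\end{proof}

Combining \eqref{eq_legendre}, \eqref{eq_area}, \eqref{eq_bottom}, and Lemma~\ref{lem_top}, and changing variables to $m=ns$, we obtain
\[
\Delta\ge\frac{1-\tau}4\sum_j\int_0^{ns_*}b_j\,dm-O(\sqrt{\ln d}).
\]
If $2G<L_j\le d/G^4$, then the whole window $|z_j|\le K$ lies in $G\le m\le ns_*$. On this window, $|\partial z_j/\partial m|=(1+o(1))/\sqrt{2m}$. By \eqref{eq_b},
\begin{equation}\label{eq_final}
\Delta\ge(\sigma_Q-\varepsilon)\big(2\Phi(K)-1-o(1)\big)\big(M(2G)-M(d/G^4)\big)-O(\sqrt{\ln d}).
\end{equation}

It remains to count the channel errors in these classes. Lemma~\ref{lem_coarse}(c) gives $M(2G)\ge(\frac14-o(1))\ln d$. At $\theta=G^{-5}$, every class with $L_j>d/G^4$ has $L_j>n\ell$, and hence $y_j\ge2p_j$ by \eqref{eq_mse}. Lemma~\ref{lem_barrier} then gives
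\[
2M(d/G^4)\le S\le10\ln G+o(1)=o(\ln d).
\]
All estimates are uniform over the designs considered. Let $d\to\infty$ in \eqref{eq_final}, and then let $K\to\infty$ and $\varepsilon\to0$. This gives $\Delta_Q(d)\ge(\sigma_Q/4-o(1))\ln d$ and completes the proof of Theorem~\ref{thm}.

\section{Conclusion}\label{sec_conc}

For regular LDPC codes of large VN degree under optimal UDP, we determined the leading term of the gap to capacity for every fixed message alphabet size. Two levels already make the relative gap vanish. A third level multiplies it by $1-\frac12\ln3$ asymptotically, with a VN that erases when its posterior error probability exceeds $\frac14$. BP improves on every fixed alphabet by a factor of order at least $\ln d$.

These statements concern symmetric, memoryless decoders and an unrestricted number of protection classes. Our designs have $\dc=d^{O(d)}$, and $\dc\ge\exp(\Omega(d/\ln d))$ is unavoidable, so the results do not predict the gains at the small degrees tabulated in \cite{udp}. The exact order of $\Delta_{\textup{BP}}(d)$ remains open, as does the effect of giving the nodes memory.

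\end{document}
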